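# HOW LARGE A REGION CAN SAFETY ANCHORS CERTIFY? OPTIMAL RADII FOR GAUSSIAN GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A provider holding $n$ protected examples can use their gradients to build at most $r$ anchor constraints, and to certify that no remaining update of length at most $\rho$ flips more than a fraction $\epsilon$ of the protected population. We determine how large $\rho$ can be. The certificate must hold with confidence $1-\delta$ for every gradient distribution. Its reach is measured in the affine, constant-margin model with centered Gaussian gradients.

For every covariance, all $\epsilon,\delta\le1/20$, and $n$ above a constant multiple of $\log(1/\delta)/\epsilon$, we find the optimal radius up to absolute constant factors in the radius, $n$, and $r$. It is the minimum of three terms, governed by the operator norm, trace, and Frobenius norm of one clipped covariance. The impossibility result covers procedures that know the covariance and choose anchors after seeing all the data. The matching procedure combines aggregate anchors with a new gate on the diagonal-deleted Gram matrix. For standard Gaussian gradients in dimension $p$, unit margin, no anchors, and fixed $\epsilon,\delta$, the optimum has order $\min\{1,\,n/\sqrt p,\,(n/p)^{1/4}\}$. The existing spectral certificate cannot exceed order $\sqrt{n/p}$.

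## 1 INTRODUCTION

An anchored update region can be safe even though the available examples cannot prove it. When a certificate abstains, the provider needs to know whether to add constraints, collect data, or use a better test.

Anonymous (2026), which we call the source paper, gives two certificates for such regions. Its pointwise envelope lets the adverse update vary with the input, and can remain vacuous with unlimited data. Its spectral gate keeps one update for all inputs, but must first bound a second-moment matrix. The source paper identifies both costs and leaves open how much of either is unavoidable.

We answer this for centered Gaussian gradients in the affine, constant-margin model, optimizing over the anchor design and the certificate together. Up to constant factors in the radius and the two budgets, and above the usual binomial sample requirement, there are exactly three obstacles. A direction of large variance may stay free. A small subpopulation may repeat a finite list of gradients. A small subpopulation may share a hidden shift. The last two obstacles concern evidence: the region is safe, but the sample could have come from a population for which it is not. Choosing anchors adaptively does not remove them.

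A gate based on inner products between distinct examples reaches this limit. It can accept even when one permitted update flips far more than an $\epsilon$ fraction of the calibration sample. The appendices contain all proofs.

## 2 CONTRACT, BUDGETS, AND PRIOR WORK

**Risk of a region.** Protected inputs have law $\nu$, base margin $m_0(x)>0$, and margin gradient $g(x)\in\mathbb R^p$. Write $m_\Delta$ for the margin after a displacement $\Delta$. If the anchors leave the range of an orthogonal projector $P$ free, the source paper's risk is

$$R_\nu(P,\rho)=\sup_{\Delta=P\Delta,\ \|\Delta\|\le\rho}\nu(m_\Delta\le0).$$

In the *affine model*, $m_\Delta=\gamma+g^\top\Delta$ for a fixed $\gamma>0$, and $\nu$ is simply the law of $g$.

**One budget for design and evidence.** An $(n,r)$-procedure at radius $\rho$ observes $n$ independent gradients and may randomize. It either abstains or accepts a projector $P$ such that $I-P$ has rank at most $r$ and range inside the span of those gradients. These are the source paper's aggregate anchors, with the sample as the pool. The procedure is *valid* if

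$$\Pr\nolimits_\nu\{\text{it accepts a }P\text{ with }R_\nu(P,\rho)>\epsilon\}\le\delta\qquad\text{for every law }\nu. \tag{1}$$

Let $\rho^*(\Sigma;n,r)$ be the supremum of radii at which some valid procedure accepts with probability at least $3/4$ under $N(0,\Sigma)$ in the affine model. A procedure may be tailored to $\Sigma$, but (1) must still hold for every law.

**The clipped covariance.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. For real $n>0$ and integer $r\ge0$, define

$$\theta_n=\inf\Big\{\theta>0:\sum_j\min(\lambda_j/\theta,1)\le n\Big\},\qquad \tau(n,r)=\max\{\lambda_{r+1},\theta_n\}. \tag{2}$$

The matrix $\Sigma_\tau$ has the eigenvectors of $\Sigma$ and eigenvalues $\min(\lambda_j,\tau)$. The level $\lambda_{r+1}$ reflects the rank budget, and $\theta_n$ reflects the available span. We abbreviate $\ell_\epsilon=\log(1/\epsilon)$ and $\ell_\delta=\log(1/\delta)$. Unmarked matrix norms are operator norms.

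**Availability and estimation.** The source paper benchmarks its pool floor by randomized range finding (Halko et al., 2011). A threshold like $\theta_n$ describes the residual of a random sketch in Dereziński et al. (2020). Removing diagonal terms from Gram statistics is a classical bias correction (Bai and Saranadasa, 1996; Kong and Valiant, 2017; Abbe et al., 2022). We use it to bound a worst-case tail probability without assumptions on the law.

**Testing and certification.** Requiring validity for all laws and acceptance for one follows testable learning (Rubinfeld and Vasilyan, 2023; see also Bun et al., 2026). Gollakota et al. (2023) place its sample complexity between a Rademacher sample size and the square root of such a size. Our repeated-gradient alternative adapts their birthday argument. In our problem the optimum can lie strictly between the birthday and uniform-convergence rates. The closest sharp rates we know concern robust mean testing, where inner products over subsets also appear (Canonne et al., 2023). There both hypotheses are contaminated identity-covariance Gaussians, the rates match up to logarithms, and the procedure does not choose the property being tested.

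**Borrowed proof ideas.** Our entropy argument uses the successive conditioning of Raghavendra and Tan (2012) and Kozma and Samotij (2023). The hidden-shift bound uses a truncated second moment, as in Butucea and Ingster (2013). Using a second moment to rule out recovery of a hidden direction follows Banks et al. (2018).

## 3 THE CERTIFIABLE RADIUS AND ITS THREE LIMITS

With $\tau=\tau(n,r)$ and the convention $1/0=\infty$, put

$$\Psi(n,r)=\gamma\,\min\left\{\frac1{\sqrt{\ell_\epsilon\|\Sigma_\tau\|}},\ \ \frac{\epsilon n}{\sqrt{\ell_\delta\operatorname{tr}\Sigma_\tau}},\ \ \left(\frac{\epsilon n}{\ell_\epsilon\operatorname{tr}(\Sigma_\tau^2)}\right)^{1/4}\right\}. \tag{3}$$

**Theorem 1 (Optimal certified radius).** *There is an absolute positive integer $K$ with the following property. In the affine model, for every covariance $\Sigma$, integer $r\ge0$, levels $\epsilon,\delta\in(0,1/20]$, and $n\ge K\ell_\delta/\epsilon$,*

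$$K^{-1}\,\Psi(n/K,r)\ \le\ \rho^*(\Sigma;n,r)\ \le\ K\,\Psi(Kn,Kr). \tag{4}$$

*The left side is attained by a procedure that does not know $\Sigma$. A version whose only optimization steps are two eigendecompositions attains the left side with $\ell_\epsilon$ replaced by $1/\epsilon$.*

Appendix B proves attainment and Appendix C proves impossibility. The first term of (3) is a limit on actual safety. The second arises when mass $10\epsilon$ is placed on finitely many Gaussian draws, which look Gaussian until one repeats. The third arises when mass $5\epsilon$ is shifted along an unknown direction with random signs.

Indistinguishability alone would not prove the theorem. A procedure might anchor the dangerous direction without detecting that the law has changed. We show that the danger survives the procedure's own choice of $P$.

**The cost of a fixed design.** At $r=0$ no eigenvalue is clipped. Suppose $\rho\le\gamma/(K\sqrt{\ell_\epsilon\|\Sigma\|})$, which is a constant fraction of the true safe radius. Then the least $n\ge K\ell_\delta/\epsilon$ that permits certification has order

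$$\frac1\epsilon\left[\ell_\delta+\frac\rho\gamma\sqrt{\ell_\delta\operatorname{tr}\Sigma}+\frac{\rho^4}{\gamma^4}\,\ell_\epsilon\operatorname{tr}(\Sigma^2)\right].$$

## 4 A PAIRWISE GATE THAT REACHES THE LIMIT

The gate also applies to nonlinear margins. Suppose the Hessian of the margin at $x$ has norm at most $L(x)$ throughout the radius-$\rho$ ball. Given $P$ and $n$ calibration inputs, set

$$\tilde m(x)=m_0(x)-\frac{L(x)\rho^2}{2},\qquad z(x)=-\frac{\rho Pg(x)}{\tilde m(x)},\qquad k=\Big\lceil\frac{\epsilon n}2\Big\rceil,\qquad B=\frac{k}{8\sqrt{\log(2/\delta)}}.$$

Retain an input if $\tilde m>0$ and $\|z\|\le B$, and let $d$ count the other inputs. On the retained inputs form the *hollow Gram matrix*, with $H_{ij}=\langle z_i,z_j\rangle$ for $i\ne j$ and $H_{ii}=0$. Let $\Lambda_k$ be the largest eigenvalue among its principal submatrices of size at most $k$, with value zero for an empty matrix. The gate passes when

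$$d+\Lambda_k+1<3k/4. \tag{5}$$

**Theorem 2 (Distribution-free pairwise gate).** *Fix $P$, $\rho$, and a valid curvature bound independently of $n\ge8\log(2/\delta)/\epsilon$ independent calibration inputs. For every protected law with $R_\nu(P,\rho)>\epsilon$, gate (5) passes with probability at most $\delta$. The same holds with $\lambda_{\max}(H)$ in place of $\Lambda_k$.*

Retained inputs flipped by one update lie in a common halfspace $\langle z,v\rangle\ge1$ with $\|v\|\le1$. Any $N$ of them have a Gram eigenvalue of at least $N$. Deleting the diagonal can reduce that eigenvalue by $B^2$ for arbitrary points. For independent points, the hollow matrix still has an eigenvalue of at least $N-1-2B\sqrt x$, except with probability $e^{-x}$ (Appendix A).

The procedure in Theorem 1 applies principal component analysis (PCA) to half the sample, anchors up to $r$ leading directions, and runs the gate on the other half.

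## 5 OPERATING REGIMES

In this section $\gamma=1$, the levels $\epsilon,\delta\le1/20$ are fixed, and $n\ge K\ell_\delta/\epsilon$. Implied constants may depend on the levels. Appendix D gives the calculations.

**Isotropic gradients.** For $\Sigma=I_p$ and $r=0$,

$$\rho^*\asymp\min\{1,\ n/\sqrt p,\ (n/p)^{1/4}\}.$$

The envelope is confined to radius $O(p^{-1/2})$. Any certificate whose acceptance implies a worst *empirical* flip rate of at most $\epsilon$ is confined to $O(\sqrt{n/p})$. This includes the spectral gate with an upper matrix that dominates the sample second moment, and uniform margin bounds (Bartlett and Mendelson, 2002). The possible gain over that limit peaks at order $p^{1/6}$, when $n\asymp p^{1/3}$.

**A slowly decaying spectrum.** Take $\lambda_j=j^{-1/4}$ for $j\le p$, and $1\le r\le p/(2K)$. The binding obstacle changes four times as the sample grows.

Table 1: Order of the optimal radius for $\lambda_j=j^{-1/4}$.

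| Sample size | Radius | Binding obstacle |
|---|---|---|
| $n\le p^{1/3}$ | $n\,p^{-3/8}$ | Repeated gradients cannot be excluded |
| $p^{1/3}\le n\le p^{1/2}$ | $n^{1/4}p^{-1/8}$ | A hidden shift cannot be excluded |
| $p^{1/2}\le n\le p^{3/4}$ | $1$ | The pool misses the leading direction |
| $p^{3/4}\le n\le p^{3/4}r^{1/4}$ | $n^{1/2}p^{-3/8}$ | The pool captures directions imperfectly |
| $n\ge p^{3/4}r^{1/4}$ | $r^{1/8}$ | The rank budget is exhausted |

In the first three regimes, no available anchors improve the optimal radius by more than a constant factor.

## 6 SCOPE AND LIMITS

**What the impossibility result covers.** Literal anchors are a special case of aggregates, and a soft constraint region contains the exact one. The right side of (4) therefore applies to both. It also applies to any certificate valid over a class of nonlinear models that contains the affine model.

**What is not settled.** Attainment uses exact aggregate anchors and centered Gaussian gradients. Task utility enters only through the rank budget. Computing $\Lambda_k$ directly requires a search over subsets, and we do not know whether an efficient procedure can match the dependence on $\epsilon$ in (3). The constants are large and unoptimized, and we report no experiments.

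## 7 CONCLUSION

For centered Gaussian gradients in the affine model, the rank budget and the pool act through a single clipping level. Three norms of the clipped covariance then determine the certifiable radius, up to constants in the radius and budgets. The source paper's certificates can be improved by a power of the dimension, and Theorem 1 shows where improvement ends.

## A VALIDITY OF THE PAIRWISE GATE

### A.1 A product inequality

**Lemma 3.** *Let $X_1,\dots,X_N$ be independent with law $\pi$. Let $W$ be a symmetric measurable kernel with values in a compact subinterval of $(0,\infty)$. If $\iint W\,d\pi'\,d\pi'\le M$ for every probability law $\pi'\ll\pi$, then*

$$\mathbb E\prod_{i<j}W(X_i,X_j)\le M^{\binom N2}.$$

*Proof.* Assume $N\ge2$ and call the expectation $Z$. Let $G$ have density $Z^{-1}\prod_{i<j}W(X_i,X_j)$ relative to $\pi^{\otimes N}$. It is exchangeable, and all divergences below are finite. Put $\beta=\mathbb E_G\log W(X_1,X_2)-\log M$. Then

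$$\mathrm{KL}(G\,\|\,\pi^{\otimes N})=\tbinom N2(\beta+\log M)-\log Z. \tag{6}$$

Under $G$, let $\pi_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$, and put $D_j=\mathbb E_G\,\mathrm{KL}(\pi_j\|\pi)$. By exchangeability, $X_{j+2}$ has the same conditional law $\pi_j$. Hence $D_{j+1}-D_j$ is the conditional mutual information of $X_{j+1}$ and $X_{j+2}$ given $X_1,\dots,X_j$.

Apply $\mathrm{KL}(Q\|Q')\ge\mathbb E_Qf-\log\mathbb E_{Q'}e^f$ with $Q$ the conditional joint law of this pair, $Q'=\pi_j\otimes\pi_j$, and $f=\log W$. Averaging gives $D_{j+1}-D_j\ge\beta$. Since $D_0\ge0$, we have $D_j\ge j\beta$. By the chain rule, the left side of (6) equals $\sum_{j=0}^{N-1}D_j\ge\binom N2\beta$. Thus $\log Z\le\binom N2\log M$. ∎

### A.2 Independent points in a halfspace

**Lemma 4.** *Let $\|v\|\le1$, and let $X_1,\dots,X_N$ be independent and identically distributed on $\{z:\|z\|\le B,\ \langle z,v\rangle\ge1\}$. For $x>0$, their hollow Gram matrix satisfies $\lambda_{\max}(H)\ge N-1-2B\sqrt x$ with probability at least $1-e^{-x}$.*

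*Proof.* The claim is trivial for $N\le1$. Otherwise put $\Lambda=\lambda_{\max}(H)$ and

$$s=2B\sqrt x/N,\qquad \eta=1-e^{-s},\qquad W(z,z')=1-\eta\langle z,z'\rangle/B^2.$$

Every law on the given set has a mean of norm at least one. Lemma 3 therefore applies with $M=e^{-\eta/B^2}$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$-\sum_{i<j}\log W(X_i,X_j)\ge\frac{\eta N(N-1)}{2B^2}-x. \tag{7}$$

We next bound the left side deterministically. The all-ones vector gives $\sum_{i,j}H_{ij}\le N\Lambda$. The eigenvalues $h_i$ of $H$ lie in $[-B^2,\Lambda]$ and sum to zero. Expanding $\sum_i(\Lambda-h_i)(h_i+B^2)\ge0$ gives $\sum_{i,j}H_{ij}^2\le N\Lambda B^2$.

For $|t|\le1$, the power series of the logarithm gives $-\log(1-\eta t)\le\eta t+(s-\eta)t^2$. So the left side of (7) is at most $sN\Lambda/(2B^2)$. Since $\eta/s\ge1-s/2$,

$$\Lambda\ge N-1-\frac{sN}2-\frac{2B^2x}{sN}=N-1-2B\sqrt x.\qquad∎$$

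### A.3 Proof of Theorem 2

Fix a permitted $\Delta=\rho v$ whose flip probability exceeds $\epsilon$. By Taylor's theorem, a retained input flipped by $\Delta$ satisfies $\tilde m+\rho\langle Pg,v\rangle\le0$, that is, $\langle z,v\rangle\ge1$.

By Chernoff's bound, at least $k$ calibration inputs are flipped, except with probability $e^{-\epsilon n/8}\le\delta/2$. Condition on which inputs are flipped and which are retained. Among the first $k$ flipped inputs, some number $N\ge k-d$ are retained. These are independent draws from $\nu$ conditioned on being flipped and retained.

Lemma 4 with $x=\log(2/\delta)$ gives $\Lambda_k\ge k-d-1-k/4$, except with conditional probability $\delta/2$. In that case (5) fails. The last assertion follows from $\lambda_{\max}(H)\ge\Lambda_k$. ∎

## B ATTAINING THE RADIUS

### B.1 Three standard tools

**Gaussian quadratic forms** (Laurent and Massart, 2000; Bechar, 2009, for signed weights). For independent standard normals $\eta_l$, real weights $\beta_l$, and $x>0$,

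$$\Pr\Big\{\Big|\sum_l\beta_l(\eta_l^2-1)\Big|>2\|\beta\|_2\sqrt x+2\|\beta\|_\infty x\Big\}\le2e^{-x}. \tag{8}$$

**Nets** (Vershynin, 2018, Chapter 4). There is a set of at most $9^k$ unit vectors in $\mathbb R^k$ on which $\max_u|u^\top Mu|\ge\|M\|/2$ for every symmetric $M$.

**Sample covariance** (Koltchinskii and Lounici, 2017). For the second-moment matrix $\widehat\Gamma$ of $n$ independent $N(0,\Gamma)$ vectors and an absolute constant $C$,

$$\mathbb E\|\widehat\Gamma-\Gamma\|\le C\left(\sqrt{\|\Gamma\|\operatorname{tr}\Gamma/n}+\operatorname{tr}\Gamma/n\right). \tag{9}$$

### B.2 When the gate passes

**Lemma 5.** *In the affine model, let $\epsilon,\delta\le1/20$, $n\ge8\log(2/\delta)/\epsilon$, and $z\sim N(0,S)$. Put $F=\operatorname{tr}(S^2)$ and suppose $B^2\ge2\operatorname{tr}S+1$.*

*(a) If $\ell_\epsilon\|S\|\le2^{-7}$ and $\ell_\epsilon F\le2^{-12}k$, gate (5) passes with probability at least $0.95$.*

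*(b) If $\|S\|\le2^{-8}\epsilon$ and $F\le2^{-14}\epsilon^2n$, the version using $\lambda_{\max}(H)$ passes with probability at least $0.95$.*

*Proof.* In both cases $\ell_\epsilon\|S\|\le2^{-7}$. Apply (8) with $x=4\ell_\epsilon$ and use $F\le\|S\|\operatorname{tr}S$. Except with probability $2\epsilon^4$,

$$\|z\|^2\le2\operatorname{tr}S+12\ell_\epsilon\|S\|\le B^2.$$

Hence $\mathbb Ed\le4\epsilon^3k$ and $\Pr(d>k/4)\le16\epsilon^3\le0.002$.

Let $H'$ be the hollow Gram matrix of all $n$ vectors. It contains $H$ as a principal submatrix. For a unit vector $u$, the matrix $U=uu^\top-\operatorname{diag}(u_i^2)$ has trace zero and Frobenius norm at most one. The variable $u^\top H'u$ is a Gaussian quadratic form with matrix $U\otimes S$. So (8) gives

$$|u^\top H'u|\le2\sqrt{Fx}+2\|S\|x\quad\text{except with probability }2e^{-x}.$$

For (a), take a net on each set of $k$ coordinates. This uses at most $(9en/k)^k\le(18e/\epsilon)^k$ vectors. With $x=4k\ell_\epsilon$, the total failure probability is at most $2(18e\epsilon^3)^k\le0.02$. Otherwise

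$$\Lambda_k\le8\sqrt{Fk\ell_\epsilon}+16\|S\|k\ell_\epsilon\le k/4.$$

For (b), take one net in $\mathbb R^n$ and $x=4n$. Except with probability $2(9e^{-4})^n\le0.02$,

$$\lambda_{\max}(H)\le8\sqrt{Fn}+16\|S\|n\le\epsilon n/8\le k/4.$$

In either case the left side of (5) is at most $k/2+1$. This is below $3k/4$ because $k>4$. ∎

### B.3 Pool PCA and the left side of Theorem 1

Let $\widehat\Sigma$ be the second-moment matrix of the first $\lfloor n/2\rfloor$ gradients. Anchor its leading $\min(r,\operatorname{rank}\widehat\Sigma)$ eigenvectors, which lie in the available span. Run the gate on another $\lfloor n/2\rfloor$ gradients. Theorem 2, applied conditionally on the first half, shows that this procedure is valid.

Now let the law be $N(0,\Sigma)$ and work on the range of $\Sigma$. Put $\theta=\theta_{n/K}$, $\tau=\tau(n/K,r)$, and $D=(\Sigma+\theta I)^{-1/2}$. By (2), $D\Sigma D$ has norm at most one and trace at most $n/K$. This includes the case $\theta=0$, in which $\operatorname{rank}\Sigma\le n/K$.

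For large $K$, (9) and Markov's inequality give $\|D(\widehat\Sigma-\Sigma)D\|\le1/2$ with probability at least $0.9$. On this event,

$$\Sigma\preceq2\widehat\Sigma+\theta I,\qquad 2\widehat\Sigma\preceq3\Sigma+\theta I.$$

Therefore $\|P\Sigma P\|\le2\lambda_{r+1}(\widehat\Sigma)+\theta\le3\lambda_{r+1}+2\theta\le5\tau$. Compression cannot increase an ordered eigenvalue, so

$$\lambda_j(P\Sigma P)\le5\min(\lambda_j,\tau)\quad\text{for all }j.$$

If $\rho\le\Psi(n/K,r)/K$, the matrix $S=\rho^2P\Sigma P/\gamma^2$ consequently satisfies

$$\ell_\epsilon\|S\|\le5/K^2,\qquad \ell_\delta\operatorname{tr}S\le5(\epsilon n)^2/K^4,\qquad \ell_\epsilon\operatorname{tr}(S^2)\le25\epsilon n/K^5.$$

Also $1\le\ell_\delta\le\epsilon n/K$. For large $K$, Lemma 5(a) applies to the second half. The acceptance probability is at least $0.9\cdot0.95>3/4$.

Replacing $\ell_\epsilon$ by $1/\epsilon$ in the three displayed inequalities gives the hypotheses of Lemma 5(b). This proves the final assertion of Theorem 1. ∎

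## C IMPOSSIBILITY FOR ADAPTIVE ANCHORS

### C.1 Normalization and two geometric lemmas

Fix a valid procedure that accepts with probability at least $3/4$ under $N(0,\Sigma)$. In this appendix put $z=-\rho g/\gamma$ and $S=\rho^2\Sigma/\gamma^2$. The risk of $P$ is the supremum of $\nu(\langle z,v\rangle\ge1)$ over $v=Pv$ with $\|v\|\le1$. Define

$$A=\frac{\rho^2}{\gamma^2}\Sigma_{\tau(Kn,Kr)},\qquad T=\operatorname{tr}A,\qquad F=\operatorname{tr}(A^2).$$

For every sufficiently large $K$, we prove

$$\ell_\epsilon\|A\|\le4,\qquad \ell_\delta T\le2^{18}(\epsilon n)^2,\qquad \ell_\epsilon F\le10^9\epsilon n. \tag{10}$$

These inequalities give $\rho\le512\,\Psi(Kn,Kr)$ and hence the right side of (4). We use $\epsilon n\ge\ell_\delta\ge1$ throughout.

Assume $A\ne0$. All laws below are supported on the range of $S$, which therefore contains every anchor. We restrict to that range and take $S$ invertible. By (2), at least one of two cases holds.

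* **Rank case:** the clipping level is $\lambda_{Kr+1}$. The top eigenvalue of $A$ then has multiplicity above $Kr$, so $T\ge Kr\|A\|$ and $F\ge Kr\|A\|^2$.
* **Span case:** the clipping level is $\theta_{Kn}>0$. The sum in (2) then equals $Kn$ by continuity, so $T\ge Kn\|A\|$.

Since $I-P$ has rank at most $\min(r,n)$, every possible output satisfies

$$\operatorname{tr}(PAP)\ge T-\min(r,n)\|A\|\ge T/2. \tag{11}$$

Write $\omega_i=S^{-1/2}z_i$. For an output $P$, the space $V=S^{-1/2}\operatorname{range}(I-P)$ has dimension at most $r$ and lies in the span of the $\omega_i$. Let $\Pi$ project onto $A^{1/2}V$, with $\Pi=0$ after abstention. Since $A\preceq S$, every vector $h$ satisfies

$$\|PS^{1/2}h\|=\min_{u\in V}\|S^{1/2}(h-u)\|\ge\min_{u\in V}\|A^{1/2}(h-u)\|=\|(I-\Pi)A^{1/2}h\|. \tag{12}$$

**Lemma 6 (A diffuse pool misses a direction).** *Suppose $T\ge Kn\|A\|$ with $K$ sufficiently large. Fix a unit vector $e$ and $b\in\mathbb R^n$ with $\|b\|^2\le T/100$. For independent $\xi_1,\dots,\xi_n\sim N(0,A)$, the squared distance from $e$ to $\operatorname{span}\{\xi_i+b_ie\}$ is at least $1/2$ with probability at least $0.99$.*

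*Proof.* Let $\Xi$ have columns $\xi_i$. For unit $u$, the vector $\Xi u$ has law $N(0,A)$. Apply (8) with $x=9n$ on a net, using $F\le\|A\|T$. Except with probability $0.005$,

$$\|\Xi^\top\Xi-TI\|\le T(12/\sqrt K+36/K)\le T/2.$$

Markov's inequality gives $\|\Xi^\top e\|^2\le200n\|A\|\le T/100$, except with probability $0.005$.

On both events, consider $(\Xi+eb^\top)u$ for a unit vector $u$. Its component along $e$ has length at most $\sqrt T/5$. Its orthogonal component has squared length $\|\Xi u\|^2-(e^\top\Xi u)^2\ge0.49T$. Every line in the span thus makes an angle of at least $45^\circ$ with $e$. ∎

**Lemma 7 (Few long vectors can be flipped together).** *If $y_1,\dots,y_N$ have squared norms at least $8N$, some $v$ in their span with $\|v\|\le1$ satisfies $\langle y_j,v\rangle\ge1$ for at least $N/8$ indices.*

*Proof.* Let $u_j=y_j/\|y_j\|$ and $U=\sum_j\sigma_ju_j$, with independent uniform signs. For each $j$, symmetry gives $\Pr(\langle U,u_j\rangle\ge1)\ge1/4$. Markov's inequality gives $\Pr(\|U\|^2>8N)\le1/8$. By averaging, some realization has $\|U\|^2\le8N$ and $\langle U,u_j\rangle\ge1$ for at least $N/8$ indices. Take $v=U/\sqrt{8N}$. ∎

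### C.2 A direction that stays free

In the rank case, the min–max principle gives $\|PSP\|\ge\lambda_{r+1}(S)\ge\|A\|$.

In the span case, apply Lemma 6 to $\xi_i=A^{1/2}\omega_i$, with $b=0$ and $e$ a top eigenvector of $A$. By (12), with probability at least $0.99$ under $N(0,S)$, every possible output has $\|PSP\|\ge\|PS^{1/2}e\|^2\ge\|A\|/2$.

Since $3/4>\delta+0.01$, some output has both $\|PSP\|\ge\|A\|/2$ and risk at most $\epsilon$. Its risk is exactly $\Phi(-\|PSP\|^{-1/2})$, where $\Phi$ is the standard normal distribution function.

Enclosing a square in a disk gives $(1-2\Phi(-t))^2\le1-e^{-t^2}$, so $\Phi(-t)\ge e^{-t^2}/4$ for $t\ge0$. Hence $2/\|A\|\ge\log(1/(4\epsilon))\ge\ell_\epsilon/2$. This proves the first inequality of (10). In particular, $\|A\|\le2$.

### C.3 A finite list of repeated gradients

If $T\le25600\,\epsilon n$, the second inequality of (10) follows from $\ell_\delta\le\epsilon n$. Otherwise put $w=10\epsilon$ and $M=\lfloor T/32\rfloor$, so that $M\ge T/64>40wn$. Draw independent atoms $\xi_1,\dots,\xi_M\sim N(0,S)$ and consider

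$$\nu_\xi=(1-w)N(0,S)+w\,\mathrm{Unif}\{\xi_1,\dots,\xi_M\}.$$

Generate a sample by first choosing each observation's mixture component and atom index. Let $\mathcal G$ be the event that at most $4wn$ observations use atoms and that no index repeats. Markov's inequality and $1-t\ge e^{-2t}$ on $[0,1/2]$ give

$$\Pr(\mathcal G)\ge\tfrac34\exp(-16w^2n^2/M).$$

Condition on any choice of components and indices in $\mathcal G$. Averaged over the atoms, the observations are independent $N(0,S)$ vectors, so the procedure accepts with probability at least $3/4$. At least $0.9M$ atoms are unobserved, and they are independent of its output $P$.

For an unobserved atom, $\|P\xi_j\|^2$ stochastically dominates the squared norm of an $N(0,PAP)$ vector, by monotonicity of eigenvalues. The latter squared norm has mean $t\ge T/2$ by (11), and variance at most $2\|A\|t\le4t$. Chebyshev's inequality gives

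$$\Pr(\|P\xi_j\|^2<T/4\mid P)\le32/T\le0.01.$$

With conditional probability at least $1/2$, at most $0.02M$ unobserved atoms are this short. Then at least $0.88M$ atoms have $\|P\xi_j\|^2\ge T/4\ge8M$. Lemma 7 supplies one permitted update that flips at least $0.11M$ of them. The risk of $P$ under $\nu_\xi$ is then at least $0.11w>\epsilon$.

Validity holds for every $\nu_\xi$. Averaging over the atoms yields

$$\delta\ge\tfrac9{32}\exp(-16w^2n^2/M).$$

Thus $16w^2n^2/M\ge\log(1/(4\delta))\ge\ell_\delta/2$. Substituting $w=10\epsilon$ and $M\ge T/64$ gives $\ell_\delta T\le204800(\epsilon n)^2$, which proves the second inequality of (10).

### C.4 A hidden shift that escapes the anchors

Suppose for contradiction that $\epsilon n<c\,\ell_\epsilon F$, where $c=10^{-9}$. Now put $w=5\epsilon$. Draw $h\sim N(0,8A/F)$ and consider

$$\nu_h=(1-w)N(0,S)+\tfrac w2N(S^{1/2}h,S)+\tfrac w2N(-S^{1/2}h,S).$$

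If $\|PS^{1/2}h\|\ge1$, the update in that direction flips at least half of the positive component. The risk is then at least $w/4>\epsilon$. Put $\mu=A^{1/2}h$. By (12), it suffices to show that, with probability above $\delta$, the procedure accepts while $\|(I-\Pi)\mu\|\ge1$.

**The second moment.** Each whitened observation $\omega_i$ is a standard Gaussian plus $\sigma_ih$. The labels $\sigma_i$ are independent, equal to each of $\pm1$ with probability $w/2$, and zero otherwise. Write $\Pr_1$ for the joint law, including $h$ and $\sigma$, and $\Pr_0$ for the unshifted law. Both include the procedure's independent randomness.

Put $k_0=100wn\le500c\,\ell_\epsilon F$. Let $\chi$ indicate that $\sigma$ has at most $k_0$ nonzero entries. Markov's inequality gives $\mathbb E\chi\ge0.99$.

Let $\mathcal L_{\sigma,h}$ be the likelihood ratio relative to $\Pr_0$ for fixed $(\sigma,h)$. For an independent copy $(\sigma',h')$,

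$$\mathbb E_0\,\mathcal L_{\sigma,h}\mathcal L_{\sigma',h'}=e^{XY},\qquad X=\langle h,h'\rangle,\quad Y=\langle\sigma,\sigma'\rangle.$$

We claim that

$$\mathbb E[\chi\chi'e^{tXY}]\le1.0025\qquad\text{for }t\in\{1,2\}. \tag{13}$$

When $\chi\chi'=1$, we have $|Y|\le k_0$. By Appendix C.2, $8|tY|\,\|A\|/F\le32000c<1/2$. With $a_j$ the eigenvalues of $A$, it follows that

$$\mathbb E_{h,h'}e^{tXY}=\prod_j\big(1-64t^2Y^2a_j^2/F^2\big)^{-1/2}\le e^{\beta Y^2},\qquad\beta=256/F.$$

Next, $\mathbb Ee^{uY}\le\exp\{nw^2(\cosh u-1)\}$. For $0\le y\le k_0$, choose $u=(y/k_0)\log(1/w)$. The power series of $\cosh$ gives $\cosh u-1\le(y/k_0)^2/(2w)$. Since $\log(1/w)\ge\ell_\epsilon/3$,

$$\Pr(|Y|\ge y)\le2\exp\Big\{-\frac{y^2}{k_0}\Big(\log\frac1w-\frac1{200}\Big)\Big\}\le2e^{-\alpha y^2},\qquad\alpha=\frac{\ell_\epsilon}{4k_0}.$$

Integrating this tail bounds the left side of (13) by

$$1+\int_0^{k_0^2}2\beta e^{(\beta-\alpha)s}\,ds\le1+\frac{2\beta}{\alpha-\beta}.$$

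Because $\beta/\alpha\le512000c$, this proves (13).

**The procedure still accepts.** Let $\overline{\mathcal L}=\mathbb E_{\sigma,h}[\chi\mathcal L_{\sigma,h}]$. By (13),

$$\mathbb E_0(\overline{\mathcal L}-1)^2\le1.0025-1.98+1=0.15^2.$$

Therefore

$$\Pr\nolimits_1(\text{accept})\ge\mathbb E_0[\overline{\mathcal L}\,\mathbf 1_{\text{accept}}]\ge0.75-0.15=0.6. \tag{14}$$

**The shift is long enough.** The vector $\mu$ has covariance $\Gamma=8A^2/F$, with $\operatorname{tr}\Gamma=8$ and $\operatorname{tr}(\Gamma^2)\le64\|A\|^2/F$. Since $\ell_\epsilon\|A\|\le4$ and $\ell_\epsilon F\ge1/c$, we have $\|A\|^2/F\le16c$. Chebyshev's inequality gives $4\le\|\mu\|^2\le12$, except with probability $0.01$.

**The anchors miss it in the rank case.** Define the data-dependent matrix $Q=\mathbb E_{\sigma,h}[\chi\mathcal L_{\sigma,h}\,\mu\mu^\top]$. Gaussian moments give

$$\mathbb E\langle\mu,\mu'\rangle^4=3\big(\operatorname{tr}(\Gamma^2)\big)^2+6\operatorname{tr}(\Gamma^4)\le9\big(\operatorname{tr}(\Gamma^2)\big)^2.$$

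By Cauchy–Schwarz and (13) with $t=2$,

$$\mathbb E_0\|Q\|_{\mathrm F}^2=\mathbb E[\chi\chi'e^{XY}\langle\mu,\mu'\rangle^2]\le4\operatorname{tr}(\Gamma^2)\le256\|A\|^2/F.$$

The projector $\Pi$ depends only on the data and the procedure's randomness, and $\|\Pi\|_{\mathrm F}\le\sqrt r$. Using $F\ge Kr\|A\|^2$,

$$\mathbb E_1[\chi\|\Pi\mu\|^2]=\mathbb E_0\operatorname{tr}(\Pi Q)\le16\sqrt{r\|A\|^2/F}\le16/\sqrt K.$$

For large $K$, this gives $\Pr_1(\|\Pi\mu\|^2>1)\le0.02$. Hence $\|(I-\Pi)\mu\|^2\ge3$, except with probability $0.03$.

**The anchors miss it in the span case.** The range of $\Pi$ lies in the span of the vectors $A^{1/2}\omega_i=\xi_i+\sigma_i\mu$. Here the $\xi_i\sim N(0,A)$ are independent of each other and of $(\sigma,h)$.

Fix $(\sigma,h)$ with $\chi=1$ and $4\le\|\mu\|^2\le12$. Take $e=\mu/\|\mu\|$ and $b_i=\sigma_i\|\mu\|$. Since $F\le\|A\|T$,

$$\|b\|^2\le12k_0\le6000c\,\ell_\epsilon\|A\|T\le T/100.$$

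Lemma 6 gives $\|(I-\Pi)\mu\|^2\ge\|\mu\|^2/2\ge2$ with conditional probability at least $0.99$. The total exceptional probability is again at most $0.03$.

In either case, (14) shows that the procedure accepts an unsafe region with probability at least $0.57$, averaged over $h$. This contradicts (1) for some $\nu_h$. The third inequality of (10) follows, and Theorem 1 is proved. ∎

## D CALCULATIONS FOR THE OPERATING REGIMES

**Isotropic comparison.** Let $\Sigma=I_p$, $\gamma=1$, and $r=0$. The optimal order follows directly from (3). The envelope has mass $\Pr(\|g\|\ge1/\rho)$, which is at most $\epsilon$ only if $\rho=O(p^{-1/2})$.

For the empirical comparison, it suffices to treat large $p$ and $n\le p$, since otherwise the bound $\rho^*=O(1)$ already gives the claim. By (8), all $\|g_i\|^2\ge p/2$ except with probability $2ne^{-p/25}$. If $\rho\ge4\sqrt{n/p}$, Lemma 7 then gives one update that flips at least $n/8>\epsilon n$ observations. A certificate that requires a worst empirical flip rate of at most $\epsilon$ must abstain.

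The spectral gate has this requirement whenever its upper matrix $\overline C$ dominates the sample second moment. Passing implies $\rho^2\|\overline C\|\le\epsilon$, and Markov's inequality then applies to the empirical law.

**Table 1.** Each clipping level in (4) is at least $\lambda_p=p^{-1/4}$. Hence $\operatorname{tr}\Sigma_\tau\asymp p^{3/4}$ and $\operatorname{tr}(\Sigma_\tau^2)\asymp p^{1/2}$.

Always $\theta_n\le\operatorname{tr}\Sigma/n$. For $n\le p/2$, substituting $\theta=p^{3/4}/(2n)$ makes the sum in (2) at least $2n$, so $\theta_n\asymp p^{3/4}/n$. For $n>p/2$, both $\theta_n$ and $p^{3/4}/n$ are $O(\lambda_p)$. Thus $\tau\asymp\max\{r^{-1/4},p^{3/4}/n\}$ on both sides of (4).

Since $\|\Sigma_\tau\|=\min(1,\tau)$, Theorem 1 gives

$$\rho^*\asymp\min\Big\{np^{-3/8},\ \ n^{1/4}p^{-1/8},\ \ \max\big\{1,\ \min(n^{1/2}p^{-3/8},\,r^{1/8})\big\}\Big\}.$$

Comparing these terms gives the five rows.
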